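\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\hgt}{ht}
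\DeclareMathOperator{\diag}{diag}

\title{A Faber--Manteuffel theorem for multigrid methods\\ with constant stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Much of the recent norm-based theory of nonsymmetric algebraic multigrid, including the extension of McCormick's V-cycle bound, requires compatible transfer operators: each coarse-grid correction has to be orthogonal in an inner product induced by an HPD matrix $B$. We determine when such operators can be local on all levels. Let $A$ agree, on a large patch of a grid of dimension $d\ge2$, with a constant block stencil that is singular at most at frequency zero. Let $B$ have a rational symbol there, and let neither transfer operator be locally orthogonal to a constant vector, which rules out the normal equations. Then local compatible hierarchies of arbitrary depth exist for some such $B$ if and only if a boundedly invertible stencil makes the stencil of $A$ Hermitian positive semidefinite. Coarse grids and transfer weights may be irregular, and the boundary conditions are arbitrary. Upwind convection-diffusion, the space-time heat equation and the Stokes equations fail the criterion. In two dimensions our lower bound for the overlap of the coarse basis vectors has the optimal order. For scalar stencils and periodic transfer operators on antiperiodic grids we prove the same obstruction, with explicit constants, for all HPD matrices $B$ for which a given translation invariant smoother is $B$-normal or has a translation invariant $B$-adjoint.
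\end{abstract}

\section{Introduction}\label{sec:intro}

Algebraic multigrid (AMG) methods solve a large sparse system $Ax=b$ by combining a smoother with corrections from a hierarchy of coarse spaces. For Hermitian positive definite (HPD) matrices they have two properties at once. The interpolation $P$ and the restriction $R=P$ can be chosen local, so that a cycle is cheap. Also, the coarse-grid correction minimizes the error in the $A$-norm. The second property underlies the classical two-grid and V-cycle estimates \cite{FVZ,McC}.

If $A$ is nonsymmetric or indefinite, the correction $\Pi_A=P(R^HAP)^{-1}R^HA$ is in general an oblique projection. Brezina et al.\ \cite{BMMRS} and Manteuffel and Southworth \cite{MS} measure it in the $\sqrt{A^HA}$-norm and compensate for its size by additional smoothing. In \cite{SM} Southworth and Manteuffel instead consider \emph{compatible} transfer operators, for which $\Pi_A$ is orthogonal in the inner product of an HPD matrix $B$. They derive such pairs for $B=I$, $A^HA$, $\sqrt{A^HA}$, $A_{\rm sym}$ and $A^HA_{\rm sym}^{-1}A$, where $A_{\rm sym}=(A+A^H)/2$. Most of their formulas contain inverses. In \cite[Remark~9]{SM} they point out that other bases of the coarse spaces might give sparser pairs.

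Nabben and Rooch \cite{NR1,NR2} develop a convergence theory for compatible operators and general $B$, which includes norm versions of the optimality results of \cite{Ali}. Their post-smoother is the $B$-adjoint of the pre-smoother, or else the smoother is assumed to be $B$-normal. In \cite{NR2} they extend McCormick's V-cycle bound to hierarchies that are compatible on every level. They also observe that such a hierarchy turns $A$ into an HPD matrix after a single coarsening step, up to a change of basis.

This observation suggests that compatibility has a price, and it leaves a basic question open: for which matrices can the transfer operators be compatible \emph{and} local on all levels? For Krylov subspace methods the corresponding question was settled by Faber and Manteuffel \cite{FM}, see also \cite{LS}. Apart from matrices with a minimal polynomial of low degree, optimality and a three-term recurrence can be combined only for shifted and rotated $B$-selfadjoint matrices. Otherwise one gives up one of the two properties or passes to the normal equations.

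Here we prove a multigrid counterpart for constant stencils in $d\ge2$ dimensions that are singular at most at frequency zero. We assume that $B$ has a rational symbol and that the transfer operators are not locally orthogonal to constants. Then local compatible hierarchies of arbitrary depth exist exactly when a boundedly invertible stencil symmetrizes the problem on the finest grid (Theorem~\ref{thm:main}). The necessity is the main point. It is proved for systems and for arbitrary coarse grids and weights, and it uses the matrices only on one sufficiently large patch (Theorem~\ref{thm:irregular}). For sparse $B$ and under uniform versions of the assumptions it is stable under small perturbations of the coefficients and of the orthogonality (Corollary~\ref{cor:robust}). For scalar stencils and periodic transfer operators on antiperiodic grids, the assumption on $B$ can be replaced by $B$-normality of the smoother or by translation invariance of its $B$-adjoint (Theorem~\ref{thm:periodic}).

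The closest earlier observations known to us concern translation invariant constructions. The stencils of the total reduction method of Schr\"oder and Trottenberg \cite{ST} grow from level to level, and we use their product formula to show sharpness. Lemari\'e-Rieusset \cite{LR} found a conflict between orthogonality and localization for divergence-free wavelets. For irregular coarse grids Fourier analysis is not available. We replace it by a dimension estimate for localized polynomials on the complex zero set of the symbol. Its proof borrows the Wronskian method from Diophantine analysis \cite{BM,Roth,Vol}. It is combined with a comparison of boundary and volume, as in Tamari's proof of the Ore condition \cite{Tam}.

The paper is organized as follows. Section~\ref{sec:pre} introduces stencils, locality and symmetrizability. Section~\ref{sec:two} treats a single coarse space. We prove the dimension estimate in Section~\ref{sec:dim}, and consider arbitrary coarse grids in Section~\ref{sec:irregular} and arbitrary inner products in Section~\ref{sec:periodic}. Section~\ref{sec:V} contains the characterization for V-cycle hierarchies.

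\section{Notation and preliminary results}\label{sec:pre}

Throughout, $A$ is nonsingular, $B$ is HPD, and $P,R\in\C^{n\times n_c}$ have full rank. We write $\calR(\cdot)$ and $\calN(\cdot)$ for range and kernel, $\norm{v}_B^2=v^HBv$, and $X^+=B^{-1}X^HB$ for the $B$-adjoint. A matrix $X$ is $B$-normal if it commutes with $X^+$. In that case $X^+$ is a polynomial in $X$ \cite[Theorem~2.9]{NR1}. The next result is taken from \cite{SM} and \cite[Lemma~3.1]{NR1}.

\begin{lemma}\label{lem:comp}
Let $R^HAP$ be nonsingular. Then $\Pi_A^+=\Pi_A$ if and only if $\norm{\Pi_A}_B=1$, and this holds if and only if
\begin{equation}\label{eq:comp}
\calR(BP)=\calR(A^HR).
\end{equation}
\end{lemma}

We call $P$ and $R$ \emph{compatible} if \eqref{eq:comp} holds. Every pair with nonsingular $R^HAP$ is compatible for $B=\Pi_A^H\Pi_A+(I-\Pi_A)^H(I-\Pi_A)$. Hence the question of existence has content only under some condition on $B$, or on its relation to the smoother.

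From now on let $d\ge2$. The unknowns are located on a finite subset of $\Z^d$, with $s$ unknowns per point. A \emph{cube of side $m$} is a translate of $\{0,\dots,m-1\}^d$. Let $\calL=\C[z_1^{\pm1},\dots,z_d^{\pm1}]$ be the ring of Laurent polynomials. It is a unique factorization domain, and its units are the nonzero multiples of the monomials $z^x$. We identify a grid vector $v$ with $v(z)=\sum_xv_xz^x\in\calL^s$. Thus, with $\one=(1,\dots,1)$, the vector $v(\one)\in\C^s$ is the sum of $v$ over the grid. Let $\T=\{z\in\C^d:|z_1|=\dots=|z_d|=1\}$ and $\T_*=\T\setminus\{\one\}$.

A \emph{stencil} is a matrix $a=\sum_xa_xz^x\in\calL^{s\times s}$. It has \emph{radius} at most $w$ if its exponents lie in $[-w,w]^d$. We put $a^*=\sum_xa_x^Hz^{-x}$, so that $a^*(z)=a(z)^H$ on $\T$, and extend this involution to rational functions. A matrix $A$ \emph{has the stencil $a$ on a cube $\Omega$} of the grid if its blocks satisfy $A_{x,x'}=a_{x-x'}$ whenever $x\in\Omega$ or $x'\in\Omega$. Nothing is assumed about the other blocks. If the $w$-neighborhood of the support of $v$ lies in $\Omega$, then $Av$ is the product $a(z)v(z)$.

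\begin{definition}
A stencil $a$ is \emph{admissible} if $\det a$ has no zero on $\T_*$. An admissible stencil is \emph{symmetrizable} if there is a stencil $y$ such that $\det y$ has no zero on $\T$ and $a^*y=y^*a$ is HPD on $\T_*$.
\end{definition}

The normal equations correspond to $y=a$. They are excluded as soon as $a(\one)$ is singular, since $y$ must be invertible at frequency zero as well. The following necessary condition says that a symmetrizable stencil has no first-order terms on its kernel.

\begin{proposition}\label{prop:drift}
Let $a$ be symmetrizable. Then $v^H(\partial_ia)(\one)\,u=0$ for all $u\in\calN(a(\one))$, $v\in\calN(a(\one)^H)$ and $i=1,\dots,d$.
\end{proposition}

\begin{proof}
The stencil $b=y^*a=a^*y$ is positive semidefinite on $\T$. For $u\in\calN(a(\one))$ the function $u^Hbu\ge0$ on $\T$ vanishes at $\one$, and so do its first derivatives. Polarization and $a(\one)u=0$ give
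\[
0=\tilde u^H(\partial_ib)(\one)\,u=(y(\one)\tilde u)^H(\partial_ia)(\one)\,u\qquad\text{for all }u,\tilde u\in\calN(a(\one)).
\]
Moreover $a(\one)^Hy(\one)\tilde u=b(\one)\tilde u=0$. So the nonsingular matrix $y(\one)$ maps $\calN(a(\one))$ into, and hence onto, $\calN(a(\one)^H)$.
\end{proof}

\begin{example}\label{ex:pde}
Let $\varepsilon_i,\beta_i\ge0$ with $\varepsilon_i+\beta_i>0$ for all $i$ and $\beta\neq0$, and let
\begin{equation}\label{eq:cd}
a=\sum_{i=1}^d\big(\varepsilon_i(2-z_i-z_i^{-1})+\beta_i(1-z_i)\big).
\end{equation}
This family contains upwind convection-diffusion and the implicit Euler discretization of the heat equation in space-time. The real part of $a$ is positive on $\T_*$, while $a(\one)=0$ and $(\partial_ia)(\one)=-\beta_i$. The staggered grid discretization of the Stokes equations has the stencil
\[
a=\begin{bmatrix}\sigma I_d&D\\ D^*&0\end{bmatrix},\qquad D=(1-z_1,\dots,1-z_d)^T,\quad \sigma=D^*D.
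\]
Here $\det a=-\sigma^d$, $a(\one)=0$ and $(\partial_ia)(\one)\ne0$. All these stencils are admissible, and by Proposition~\ref{prop:drift} none of them is symmetrizable.
\end{example}

For scalar stencils symmetrizability can be read off from the factorization. For an irreducible $\varphi\in\calL$ let $\ord_\varphi$ denote the exponent of $\varphi$ in a rational function. For a vector it denotes the minimum over the entries. Note that $\ord_\varphi(u^*)=\ord_{\varphi^*}(u)$.

\begin{proposition}\label{prop:scalar}
Let $s=1$ and let $a$ be admissible. The following statements are equivalent:
\begin{enumerate}[(1)]
\item $a$ is symmetrizable.
\item $\ord_\varphi a=\ord_{\varphi^*}a$ for every irreducible factor $\varphi$ of $a$ with $\varphi(\one)=0$.
\item $a=u\,a_+$ with $u,a_+\in\calL$, where $u$ has no zero on $\T$ and $a_+>0$ on $\T_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
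If (3) holds, take $y=u$ to obtain (1). If (1) holds, then $y(\one)\neq0$, so $\varphi$ divides neither $y$ nor $y^*$, and $a^*y=y^*a$ gives (2).

Assume (2). Write $a=u\,a_+$, where $a_+$ collects the irreducible factors that vanish at $\one$. Then $u$ has no zero on $\T$, and $a_+^*=c^2z^xa_+$ for some $x\in\Z^d$ and $|c|=1$. The function $\chi(\theta)=c\,e^{\mathrm i x\cdot\theta/2}a_+(e^{\mathrm i\theta})$ is real. It has no zero on the connected set $\mathbb R^d\setminus2\pi\Z^d$, so its sign is constant there. Since $\chi(\theta+2\pi e_i)=(-1)^{x_i}\chi(\theta)$, all $x_i$ are even. Replacing $a_+$ by $\pm c\,z^{x/2}a_+$ gives (3).
\end{proof}

Next we specify the inner products with a rational symbol.

\begin{definition}\label{def:type}
Let $A$ have the admissible stencil $a$ on $\Omega$, and let $f,g$ be admissible stencils such that $b=a^*f^{-1}g$ is HPD on $\T_*$. The HPD matrix $B$ is \emph{of type $(f,g)$ on $\Omega$} if $B=A^HF^{-1}G$, where $F$ and $G$ are nonsingular and have the stencils $f$ and $g$ on $\Omega$.
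\end{definition}

If $B$ itself has a stencil on $\Omega$ that is HPD on $\T_*$, we take $F=A^H$ and $G=B$. This covers $B=I$, $B=A^HA$ and HPD smoothers $B=M$ with such a stencil. If $a+a^*$ is HPD on $\T_*$, it also covers $B=A_{\rm sym}$, and $B=A^HA_{\rm sym}^{-1}A$ is obtained from $F=A_{\rm sym}$ and $G=A$. For $B$ of type $(f,g)$, condition \eqref{eq:comp} reads
\begin{equation}\label{eq:GPFR}
\calR(GP)=\calR(FR).
\end{equation}

We say that a column \emph{meets} a set of grid points if it is nonzero at one of them.

\begin{definition}\label{def:local}
Let $m,\omega\in\mathbb N$. A transfer operator $P$ is \emph{$(m,\omega)$-local on $\Omega$} if every column that meets $\Omega$ is supported in a cube of side $m$, and every cube of side $m$ in $\Omega$ is met by at most $\omega$ columns. It is in addition \emph{consistent on $\Omega$} if every cube of side $m$ in $\Omega$ is met by $s$ columns $p_1,\dots,p_s$ whose sums $p_1(\one),\dots,p_s(\one)$ are linearly independent.
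\end{definition}

We call $\omega$ the \emph{overlap}. For $s=1$, every $P\ge0$ that has a nonzero row in each such cube is consistent. The same is true for systems if each component is interpolated separately in this way. In contrast, $R=AP$ and $P=A^HR$, which are compatible for $B=A^HA$ and $B=I$, are not consistent when $a(\one)$ is singular. These two pairs give the Galerkin methods for the normal equations.

Finally, we need grids on which translation invariant matrices are nonsingular. The \emph{antiperiodic grid} of size $N$ is $\{0,\dots,N-1\}^d$, with polynomials taken modulo $z_i^N+1$. Let $\calT(a)$ be the matrix of multiplication by $a$, and let
\[
\calZ_N=\{\zeta:\zeta_1^N=\dots=\zeta_d^N=-1\}\subset\T_*.
\]
The Fourier transform $v\mapsto N^{-d/2}(v(\zeta))_{\zeta\in\calZ_N}$ is unitary and turns $\calT(a)$ into $\diag(a(\zeta))$. This also defines $\calT(t)$ for rational $t$ without poles on $\T$. The matrix $\calT(a)$ has the stencil $a$ away from the boundary, and it is nonsingular if $a$ is admissible.

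\section{Two-grid methods with local compatible transfer operators}\label{sec:two}

In this section there is a single coarse space, which may be much coarser than the fine grid. In Section~\ref{sec:V} it will be the space of a deep level of a V-cycle.

\subsection{A dimension estimate}\label{sec:dim}

Fix an irreducible $\varphi\in\calL$ whose only zero on $\T$ is $\one$. Let $Z\subset(\C\setminus\{0\})^d$ be its zero set, and let $\K$ be the field of rational functions on $Z$, that is, the quotient field of $\calL/(\varphi)$. All constants in this subsection depend only on $\varphi$. The first lemma states that a nonzero element of $\calL/(\varphi)$ determines the position of its localized representatives up to a multiple of their width.

\begin{lemma}\label{lem:height}
There is a constant $C_1$ with the following property. Let $u,u'\in\calL$ have exponents in $x+[-\varrho,\varrho]^d$ and $x'+[-\varrho,\varrho]^d$, where $x,x'\in\Z^d$. If $u=u'\ne0$ in $\K$, then $\norm{x-x'}_\infty\le C_1\varrho$.
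\end{lemma}

\begin{proof}
No monomial $z^x$ with $x\neq0$ is constant on $Z$. Otherwise the constant would be $1$, because $\one\in Z$. Then $\varphi$ would divide $z^x-1$ and would equal $z^{\tilde x}-1$ up to a unit, with $\tilde x$ primitive. This polynomial has infinitely many zeros on $\T$, since $d\ge2$.

Let $E$ run through the prime divisors of the normalization of the projective closure of $Z$, and let $\deg E>0$ be the degree with respect to a fixed ample divisor. We use two standard facts, see \cite[Section~1.4]{BG}: every $v\in\K\setminus\{0\}$ satisfies $\sum_E\ord_E(v)\deg E=0$, and $v$ is constant if all $\ord_E(v)$ vanish. Put
\[
\hgt(v)=\sum_E\max\{0,-\ord_Ev\}\deg E=\frac12\sum_E|\ord_Ev|\deg E.
\]
Then $\hgt(v/v')\le\hgt(v)+\hgt(v')$. Only finitely many of the vectors $\eta_E=(\ord_Ez_1,\dots,\ord_Ez_d)\in\Z^d$ are nonzero, and by the first paragraph they span $\mathbb Q^d$. Hence $\hgt(z^x)\ge c\norm{x}_\infty$ for some $c>0$. A polynomial $v$ with exponents in $[-\varrho,\varrho]^d$ that is nonzero in $\K$ satisfies $\ord_Ev\ge-\varrho\norm{\eta_E}_1$, so $\hgt(v)\le C\varrho$. We apply this to $v=z^{-x}u$ and $v'=z^{-x'}u'$. Since $v/v'=z^{x'-x}$ in $\K$, we get $c\norm{x-x'}_\infty\le2C\varrho$.
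\end{proof}

With $\vartheta_i=z_i\partial_i$ we define the derivations $\delta_{ij}=(\vartheta_i\varphi)\vartheta_j-(\vartheta_j\varphi)\vartheta_i$ of $\calL$. They annihilate $\varphi$ and therefore act on $\K$. At the smooth points of $Z$ they span the tangent space, so only the constants of $\K$ are annihilated by all of them. If $\varphi$ has radius $w_\varphi$, each $\delta_{ij}$ moves exponents by at most $w_\varphi$ in every direction. The next result is the classical lemma on generalized Wronskians (cf.\ \cite{Roth}), and we include its proof in the form needed.

\begin{lemma}\label{lem:wronski}
Let $u_1,\dots,u_\kappa\in\K$ be linearly independent over $\C$. Then there are products $\Delta_1,\dots,\Delta_\kappa$, each of fewer than $\kappa$ of the $\delta_{ij}$, such that $\det[\Delta_iu_j]\neq0$ in $\K$.
\end{lemma}

\begin{proof}
Let $V_t\subseteq\K^\kappa$ be the $\K$-span of the rows $(\Delta u_1,\dots,\Delta u_\kappa)$, where $\Delta$ is a product of at most $t$ derivations. Then $\dim V_0=1$ and $\delta_{ij}V_t\subseteq V_{t+1}$. Suppose that $V_{t+1}=V_t\ne\K^\kappa$. If we apply $\delta_{ij}$ to a row of the reduced echelon basis of $V_t$, we get a row in $V_t$ that vanishes at all pivots and is therefore zero. So this basis has constant entries, and it annihilates a nonzero vector $c\in\C^\kappa$. Then $\sum_jc_ju_j=0$, a contradiction. Hence $V_{\kappa-1}=\K^\kappa$.
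\end{proof}

Now let $m\in\mathbb N$, and consider polynomials $u_\xi\in\calL$, indexed by points $\xi\in\Z^d$, such that
\begin{equation}\label{eq:family}
\varphi\nmid u_\xi\qquad\text{and}\qquad u_\xi\text{ has exponents in }m\xi+[-2m,2m]^d.
\end{equation}
No relation between different $u_\xi$ is assumed. For a finite set $Q$ of indices, let $\kappa(Q)$ be the dimension of the $\C$-span of $\{u_\xi:\xi\in Q\}$ in $\K$. The next lemma shows that distant parts of the family are independent up to a constant factor.

\begin{lemma}\label{lem:split}
There is an integer $K\ge2$ such that for every family \eqref{eq:family}, every $h\in\mathbb N$ and every $Q$ with $\kappa(Q)\le hm$ we have
\[
\sum_{\eta\in\Z^d}\kappa\big(Q\cap(h\eta+\{0,\dots,h-1\}^d)\big)\le K\,\kappa(Q).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\kappa(Q)\ge1$. Call $J\subseteq Q$ a basis if $(u_\xi)_{\xi\in J}$ is a basis of the span. We first show that any two bases $J,J'$ have almost the same barycenter. Choose $\Delta_1,\dots,\Delta_\kappa$ for $J$ by Lemma~\ref{lem:wronski}. Put $W_J=\det[\Delta_iu_\xi]_{\xi\in J}\in\calL$, and define $W_{J'}$ with the same $\Delta_i$. In $\K$ the two bases differ by a constant nonsingular matrix, so $W_{J'}=cW_J\ne0$ in $\K$ for some $c\in\C$. The exponents of $W_J$ lie in
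\[
m\sum_{\xi\in J}\xi+[-\varrho,\varrho]^d,\qquad \varrho=\kappa(2m+\kappa w_\varphi)\le(2+w_\varphi)\kappa hm,
\]
and likewise for $J'$. Lemma~\ref{lem:height} gives
\begin{equation}\label{eq:bary}
\Big\|\sum_{\xi\in J'}\xi-\sum_{\xi\in J}\xi\Big\|_\infty\le C_2\kappa h,\qquad C_2=C_1(2+w_\varphi).
\end{equation}

Now select $J$ greedily in the order of increasing $\xi_1$, and $J'$ in the order of decreasing $\xi_1$. Then for every $\tau\in\Z$,
\[
\kappa(Q\cap\{\xi_1<\tau\})=\#(J\cap\{\xi_1<\tau\}),\qquad
\kappa(Q\cap\{\xi_1\ge\tau\})=\kappa-\#(J'\cap\{\xi_1<\tau\}).
\]
Consider the slabs $Q_t=Q\cap\{th\le\xi_1<(t+1)h\}$. If $(t-1)h<\tau\le th$, then $Q_t$ is contained in both $Q\cap\{\xi_1<\tau+2h\}$ and $Q\cap\{\xi_1\ge\tau\}$, and these two sets cover $Q$. The dimension formula for the intersection of two subspaces yields
\[
\kappa(Q_t)\le\#(J\cap\{\xi_1<\tau+2h\})-\#(J'\cap\{\xi_1<\tau\}).
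\]
We sum over all $\tau\in\Z$. Every $t$ occurs $h$ times, so \eqref{eq:bary} gives
\[
h\sum_t\kappa(Q_t)\le\sum_{\xi\in J'}\xi_1-\sum_{\xi\in J}(\xi_1-2h)\le(C_2+2)\kappa h.
\]
Each slab again satisfies $\kappa(Q_t)\le hm$, so we can repeat the argument in the other coordinate directions. The claim follows for any integer $K\ge(C_2+2)^d$.
\end{proof}

Applying the lemma on a sequence of scales, we find that the dimension can grow like a surface only if the constant of proportionality is large.

\begin{proposition}\label{prop:dim}
Let $\theta\in\mathbb N$ and $L_0=K^2\theta^2$. Let $u_\xi$, $\xi\in\{0,\dots,L_0-1\}^d$, satisfy \eqref{eq:family}. If $\kappa(Q)\le\theta L^{d-1}$ for all $L$ and all cubes $Q$ of side $L$ in this index set, then
\[
m<K^{2d-2}\theta^{2d-3}.
\]
\end{proposition}

\begin{proof}
Assume that $m\ge K^{2d-2}\theta^{2d-3}$. Choose $j_0$ with $\theta<K^{j_0}\le K\theta$. We claim that for $j\le j_0$ every index cube $Q$ of side $K^{2j}$ with lowest corner in $K^{2j}\Z^d$ satisfies $\kappa(Q)\ge K^{(2d-1)j}$. For $j=0$ this holds because $\varphi\nmid u_\xi$. For $j\ge1$ put $h=K^{2j-2}$. Then
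\[
\kappa(Q)\le\theta K^{2j(d-1)}=h\,\theta K^2K^{2j(d-2)}\le h\,\theta K^2(K\theta)^{2(d-2)}\le hm.
\]
The cube $Q$ consists of $K^{2d}$ cubes of side $h$. Lemma~\ref{lem:split} and the induction hypothesis give $K\kappa(Q)\ge K^{2d}K^{(2d-1)(j-1)}$, which is the claim. For $j=j_0$ we obtain $K^{(2d-1)j_0}\le\theta K^{(2d-2)j_0}$. This contradicts $K^{j_0}>\theta$.
\end{proof}

\subsection{Arbitrary coarse grids}\label{sec:irregular}

Condition \eqref{eq:GPFR} is global, since the matrix $S$ with $GP=FRS$ may be dense. We first extract local identities from it. Divide $\Z^d$ into the \emph{cells} $m\xi+\{0,\dots,m-1\}^d$, $\xi\in\Z^d$. For a cube $Q$ of cell indices, let $\Omega_t$ be the union of the cells whose index has distance at most $t$ from $Q$ in the maximum norm. Put $C_0=4d\,9^{d-1}$.

\begin{lemma}\label{lem:local}
Let $F$ and $G$ have admissible stencils $f$ and $g$ of radius at most $m$ on $\Omega$. Let $P$ and $R$ be $(m,\omega)$-local on $\Omega$, and let $\calR(GP)\subseteq\calR(FR)$. Let $Q$ be an index cube of side $L$ with $\Omega_4\subseteq\Omega$. For $\xi\in Q$ let $p_\xi$ be a column of $P$ that meets the cell $\xi$. Then the subspace
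\[
\Big\{c\in\C^Q: f^{-1}g\sum_{\xi\in Q}c_\xi p_\xi\in\calL^s\Big\}
\]
has codimension at most $C_0\omega L^{d-1}$.
\end{lemma}

\begin{proof}
The vector $p=\sum_\xi c_\xi p_\xi$ is supported in $\Omega_1$, and $Gp=gp$ is supported in $\Omega_2$. Choose $r\in\calR(R)$, depending linearly on $c$, with $Gp=Fr$. The shell $\Omega_4\setminus\Omega_2$ consists of $(L+8)^d-(L+4)^d\le C_0L^{d-1}$ cells, so it is met by at most $C_0\omega L^{d-1}$ columns of $R$. Hence $r$ vanishes on the shell for all $c$ in a subspace of at most this codimension.

For such a $c$ let $r'$ be equal to $r$ on $\Omega_2$ and zero elsewhere. The rows of $F$ that belong to $\Omega_3$ involve only points of $\Omega_4$. Therefore $Fr'=Fr=Gp$ on $\Omega_3$. Both $Fr'=fr'$ and $Gp=gp$ vanish outside $\Omega_3$. Thus $gp=fr'$ is an identity of Laurent polynomials.
\end{proof}

We can now prove the necessity result. A rational matrix function \emph{has a pole at $\one$} if the reduced denominator of one of its entries vanishes at $\one$.

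\begin{theorem}\label{thm:irregular}
Let $d\ge2$, and let $a,f,g$ be as in Definition~\ref{def:type}. There are constants $c,C>0$, depending only on $f$ and $g$, with the following property. Let $\Omega$ be a cube of side at least $C\omega^2m$. Suppose that on $\Omega$ the matrix $A$ has the stencil $a$, the matrix $B$ is of type $(f,g)$, and $P$ and $R$ are $(m,\omega)$-local and consistent. If $P$ and $R$ are compatible and
\begin{equation}\label{eq:short}
\omega^{2d-3}\le c\,m,
\end{equation}
then neither $y=f^{-1}g$ nor $y^{-1}$ has a pole at $\one$, and $a$ is symmetrizable.
\end{theorem}

\begin{proof}
Let $w\ge1$ bound the radii of $f$ and $g$. Every irreducible factor of $\det f\det g$ that vanishes at $\one$ has no other zero on $\T$. Let $K$ be a constant for which Lemma~\ref{lem:split} holds for all these factors, and put
\[
c=\min\{1/w,\;K^{2-2d}C_0^{3-2d}\},\qquad C=K^2C_0^2+8,\qquad\theta=C_0\omega,\qquad L_0=K^2\theta^2.
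\]
Then \eqref{eq:short} implies $m\ge w$ and $m\ge K^{2d-2}\theta^{2d-3}$. After a translation, $\Omega$ contains all cells with index in $\{-4,\dots,L_0+3\}^d$.

Suppose that some row of $y$ has a pole at $\one$. Write it as $\lambda/q$, where $\lambda\in\calL^{1\times s}$ and $q\in\calL$ have no common factor. Then $q$ divides $\det f$, and $q$ has an irreducible factor $\varphi$ with $\varphi(\one)=0$. We use the notation of Section~\ref{sec:dim} for this $\varphi$. The row $\lambda$ is nonzero over $\K$.

By consistency, each cell $\xi\in\{0,\dots,L_0-1\}^d$ is met by $s$ columns of $P$ that form a matrix $U\in\calL^{s\times s}$ with $\det U(\one)\ne0$. Then $\varphi\nmid\det U$, so $U$ is invertible over $\K$ and $\lambda U\ne0$ over $\K$. Thus one of these columns, say $p_\xi$, has the property that $u_\xi=\lambda p_\xi$ is not divisible by $\varphi$. The exponents of $p_\xi$ lie in $m\xi+[-m,2m]^d$. We multiply $\lambda$ and $q$ by a monomial so that $\lambda$ has exponents in $[-w',0]^d$, where $w'\ge1$ depends only on $f$ and $g$, and we decrease $c$ so that $c\le1/w'$. Then $m\ge w'$, and the $u_\xi$ satisfy \eqref{eq:family}.

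If $y\sum_\xi c_\xi p_\xi$ is a Laurent polynomial, then $q$ divides $\sum_\xi c_\xi u_\xi$, so this sum is zero in $\K$. Lemma~\ref{lem:local} therefore shows that $\kappa(Q)\le\theta L^{d-1}$ for all index cubes $Q$ of side $L$. This contradicts Proposition~\ref{prop:dim}. Hence $y$ has no pole at $\one$. Since \eqref{eq:GPFR} is symmetric in $(G,P)$ and $(F,R)$, the same argument applies to $y^{-1}=g^{-1}f$.

Finally, let $q_0$ be the least common denominator of all entries of $y$. It divides $\det f$ and $q_0(\one)\neq0$, so it has no zero on $\T$. The stencil $\tilde y=q_0^*q_0\,y$ is nonsingular on $\T_*$ by admissibility, and at $\one$ because $y^{-1}$ has no pole there. Moreover $a^*\tilde y=|q_0|^2b$ is HPD on $\T_*$.
\end{proof}

\begin{remark}\label{rem:width}
Let $d=2$, and let the coarse grid have spacing $\ell$ in the sense that $\omega\le C'(m/\ell)^2$. If $a$ is not symmetrizable and $\Omega$ is as large as in the theorem, a consistent compatible pair needs $\omega>cm$, that is, $m>(c/C')\,\ell^2$. So some coarse basis vectors must extend over a number of coarse cells that is proportional to $\ell$. Compatibility depends only on the ranges, so this holds for all consistent bases of the two coarse spaces. This limits what can be gained from the changes of basis proposed in \cite[Remark~9]{SM}. If $a(\one)$ is singular and $B=I$ or $B=A^HA$, the same bound holds even for symmetrizable $a$. In these cases $y=(a^*)^{-1}$ or $y^{-1}=a^{-1}$ has a pole at $\one$.
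\end{remark}

The obstruction persists if the stencil is only nearly constant and the projection only nearly orthogonal. For $\tau>0$ we call a transfer operator \emph{$\tau$-consistent} if the columns in Definition~\ref{def:local} can be chosen such that $|\det[p_1(\one),\dots,p_s(\one)]|\ge\tau\prod_j\norm{p_j}_1$. The nonnegative operators described after that definition are $1$-consistent.

\begin{corollary}\label{cor:robust}
Let $a$ be admissible and not symmetrizable, let $b$ be a stencil that is HPD on $\T_*$, and let both have radius at most $w$. Let $m,\omega,\Omega$ satisfy the size conditions of Theorem~\ref{thm:irregular}, including \eqref{eq:short}, for $(f,g)=(a^*,b)$, and let $\tau,\mu>0$. There is an $\varepsilon>0$, depending only on $a,b,w,m,\omega,\tau,\mu$, such that
\[
\norm{\Pi_A}_B\ge1+\varepsilon
\]
whenever the following conditions hold:
\begin{enumerate}[(1)]
\item The blocks $A_{x,x'}$ and $B_{x,x'}$ with $x\in\Omega$ or $x'\in\Omega$ vanish for $\norm{x-x'}_\infty>w$, and differ from $a_{x-x'}$ and $b_{x-x'}$ by at most $\varepsilon$ in norm.
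\item $\norm{Av}_2\le\mu\norm{v}_B$ for all $v$.
\item $P$ and $R$ are $(m,\omega)$-local and $\tau$-consistent on $\Omega$, and $R^HAP$ is nonsingular.
\end{enumerate}
\end{corollary}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\varepsilon\to0$. We may shrink $\Omega$ to one fixed cube. Put $F=A^H$, $G=B$ and $\eta=(\norm{\Pi_A}_B^2-1)^{1/2}\to0$. The principal submatrix $B_\Omega$ stays bounded, and the Cauchy--Schwarz inequality gives $\norm{(Be)|_\Omega}_2\le\norm{B_\Omega}_2^{1/2}\norm{e}_B$ for all $e$.

If $X$ is a projection and $v\in\calR(X)$, then $v^HBX^+v=\norm{v}_B^2$, and so
\[
\norm{v-X^+v}_B^2=\norm{X^+v}_B^2-\norm v_B^2\le(\norm X_B^2-1)\norm v_B^2 .
\]
Let $p\in\calR(P)$ be supported in $\Omega$. Then $r=A^{-H}B\Pi_A^+p$ lies in $\calR(R)$, and $Gp-Fr=B(p-\Pi_A^+p)$ is $O(\eta\norm p_2)$ on $\Omega$. Conversely, let $r\in\calR(R)$. Then $v=B^{-1}A^Hr$ lies in $\calR(\Pi_A^+)$, and $\norm v_B\le\mu\norm r_2$ by (2). With $p=\Pi_Av$, the vector $Fr-Gp=B(v-\Pi_Av)$ is $O(\eta\norm r_2)$ on $\Omega$. So both inclusions in \eqref{eq:GPFR} hold on $\Omega$ up to errors that tend to zero. By symmetry we treat only the first.

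In every cell choose $s$ columns of $P$ as in the definition of $\tau$-consistency and normalize them. Along a subsequence they converge, and the limits have linearly independent sums. We show that the conclusion of Lemma~\ref{lem:local} holds for these limits. Fix $Q$ and one of the chosen columns in each cell. The coefficient vectors for which $r$ vanishes on $\Omega_4\setminus\Omega_2$ form subspaces of codimension at most $C_0\omega L^{d-1}$. Along a further subsequence these subspaces converge to one of at most this codimension. Approximate a vector in the limit subspace by vectors from these subspaces. As in the proof of the lemma we get $Gp-Fr'\to0$, with $r'$ supported in $\Omega_2$. Multiplication by $f$ is injective on the finite-dimensional space of such vectors. Hence $r'$ stays bounded, and in the limit $gp=fr'$.

The proof of Theorem~\ref{thm:irregular} uses compatibility only through this conclusion. It follows that $a$ is symmetrizable, a contradiction.
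\end{proof}

The number $\varepsilon$ does not depend on the size of the grid, and $\Omega$ needs only a fixed number of points. Hence the corollary applies to variable coefficients on all sufficiently fine meshes, provided that the scaled stencils near one point of the domain tend to such stencils $a$ and $b$. An example is upwind convection-diffusion with a continuous nonzero velocity field and a fixed mesh P\'eclet number.

\subsection{Arbitrary inner products}\label{sec:periodic}

We now drop the assumption that $B$ has a symbol. The two error operators in \cite{NR1,NR2} either use $(M^{-1}A)^+$ for post-smoothing or are analyzed for a $B$-normal smoother $M^{-1}A$. On an antiperiodic grid with a translation invariant smoother we therefore assume only that
\begin{equation}\label{eq:adjoint}
(M^{-1}A)^+\text{ commutes with the shifts }\calT(z_1),\dots,\calT(z_d).
\end{equation}
This says that the post-smoother is translation invariant, too. It is automatic if $M^{-1}A$ is $B$-normal. For $s=1$ it holds for every translation invariant $B$, including $\sqrt{A^HA}$.

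Let $s=1$, let $a$ be admissible with $a(\one)=0$ and radius at most $w$, and let $A=\calT(a)$. Let $M^{-1}A=\calT(t)$, where $t$ is rational, has no pole on $\T$, and vanishes on $\T$ exactly at $\one$. Examples are damped Jacobi and Richardson's method for the normal equations. Fix a period $\ell\geq2$ and two rows $p=(p_1,\dots,p_\nu)$ and $r=(r_1,\dots,r_\nu)$ of Laurent polynomials, each entry supported in a cube of side $m$. For $N\in\ell\mathbb N$, let $P$ and $R$ have the columns $z^{\ell x}p_j$ and $z^{\ell x}r_j$, where $x\in\{0,\dots,N/\ell-1\}^d$ and $j=1,\dots,\nu$.

\begin{theorem}\label{thm:periodic}
In this setting suppose that, for infinitely many $N$, the matrix $R^HAP$ is nonsingular and there is an HPD matrix $B$ for which $P$ and $R$ are compatible and \eqref{eq:adjoint} holds. If
\begin{equation}\label{eq:explicit}
\ell^d>(4\nu^2-2\nu)(m-1)+2\nu w,
\end{equation}
then every irreducible factor $\varphi$ of $a$ with $\varphi(\one)=0$ satisfies
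\begin{equation}\label{eq:orders}
\ord_\varphi a-\ord_{\varphi^*}a=(\ord_\varphi r-\ord_{\varphi^*}r)-(\ord_\varphi p-\ord_{\varphi^*}p).
\end{equation}
In particular, $a$ is symmetrizable, or $p(\one)=0$, or $r(\one)=0$.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to diagonal weights.}
We work in the Fourier basis. Let $\Gamma=\{\gamma\in\T:\gamma_1^\ell=\dots=\gamma_d^\ell=1\}$, with componentwise multiplication, and let $\widehat P(z)=[p(\gamma z)]_{\gamma\in\Gamma}$ and $\widehat R(z)=[r(\gamma z)]_{\gamma\in\Gamma}$. As in local Fourier analysis \cite{TOS}, $\Pi_A$ is block diagonal with one block for each orbit $\Gamma\zeta\subseteq\calZ_N$. This block projects onto $\calR(\widehat P(\zeta))$ along $\calR(\diag(a^*(\gamma\zeta))\widehat R(\zeta))^\perp$, and both matrices have rank $\nu$.

By \eqref{eq:adjoint}, $(M^{-1}A)^+$ is diagonal, say with entries $t'_\zeta$. The identity $B(M^{-1}A)^+=(M^{-1}A)^HB$ reads $B_{\zeta,\zeta'}t'_{\zeta'}=\overline{t(\zeta)}B_{\zeta,\zeta'}$. For $\zeta'=\zeta$ it gives $t'_\zeta=\overline{t(\zeta)}$. Hence $B_{\zeta,\zeta'}=0$ whenever $t(\zeta)\ne t(\zeta')$. For $\gamma\ne\gamma'$ the function $t(\gamma z)-t(\gamma'z)$ is not identically zero, as one sees at $z=\gamma^{-1}$.

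The union of the sets $\calZ_N$ for the given $N$ is Zariski dense, that is, no nonzero polynomial vanishes on it. Remove from it the zeros of these differences, and of all maximal minors of $\widehat P$ and $\widehat R$ that are not identically zero. The remaining set $\calZ$ is still Zariski dense. For $\zeta\in\calZ$ the diagonal block of $B$ that belongs to $\Gamma\zeta$ is a diagonal matrix with entries $b_\gamma(\zeta)>0$. Taking this block in $B\Pi_A=\Pi_A^HB$, we obtain
\begin{equation}\label{eq:block}
\diag(b_\gamma(\zeta))\,\widehat P(\zeta)=\diag(a^*(\gamma\zeta))\,\widehat R(\zeta)\,S(\zeta),\qquad\zeta\in\calZ,
\end{equation}
with nonsingular matrices $S(\zeta)$.

\emph{Step 2: Ratios of the weights are rational.}
For $J\subseteq\Gamma$ with $\#J=\nu$, let $P_J$ and $R_J$ be the minors with rows $J$, and let $a_J=\prod_{\gamma\in J}a(\gamma z)$. By \eqref{eq:block},
\[
P_J\prod_{\gamma\in J}b_\gamma=a_J^*R_J\det S\qquad\text{on }\calZ.
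\]
So $P_J\ne0$ in $\calL$ if and only if $R_J\ne0$, and in this case we call $J$ a basis. Translates of bases are bases, since $P_{\gamma J}(z)=\pm P_J(\gamma z)$. Call $\gamma$ and $\gamma'$ \emph{linked} if there are bases $J,J'$ with $J\setminus J'=\{\gamma\}$ and $J'\setminus J=\{\gamma'\}$. Then the rational function
\begin{equation}\label{eq:beta}
\beta_{\gamma,\gamma'}=\frac{a^*(\gamma z)}{a^*(\gamma'z)}\,\frac{R_JP_{J'}}{P_JR_{J'}}
\end{equation}
equals $b_\gamma/b_{\gamma'}$ on $\calZ$. By density it does not depend on $J$ and $J'$, and the product of these functions along a closed chain of links is $1$. It is also real on $\calZ$, so $\beta_{\gamma,\gamma'}^*=\beta_{\gamma,\gamma'}$ and
\begin{equation}\label{eq:real}
\ord_\varphi\beta_{\gamma,\gamma'}=\ord_{\varphi^*}\beta_{\gamma,\gamma'}.
\end{equation}

\emph{Step 3: A basis that avoids $\varphi$ and $\varphi^*$.}
Fix a basis $J_0$ and a spanning forest of the graph of linked pairs in $J_0$. For each of its at most $\nu-1$ edges choose bases $J,J'$ as above. Let $\Phi$ be the product of $a_{J_0}P_{J_0}R_{J_0}$ and of the polynomials $P_JR_JP_{J'}R_{J'}$ for all these edges. Define the width of a polynomial as the difference between the largest and the smallest exponent of $z_1$. It is additive under multiplication. Each of the at most $4\nu-2$ minors has width at most $\nu(m-1)$, and $a_{J_0}$ has width at most $2\nu w$. By \eqref{eq:explicit}, the width of $\Phi$ is less than $\ell^d=\#\Gamma$.

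If $\varphi$ or $\varphi^*$ divides $\Phi(\gamma z)$, then $\Phi$ has an irreducible factor whose only zero on $\T$ is $\gamma$. Such a factor has positive width, since otherwise it would vanish on a circle. Different $\gamma$ give different factors. So for some $\gamma\in\Gamma$ neither $\varphi$ nor $\varphi^*$ divides $\Phi(\gamma z)$. We translate $J_0$, the forest and the chosen bases by this $\gamma$, and may then assume that neither divides $\Phi$. It follows that neither divides $a_{J_0}^*$, and that $\one\notin J_0$. By \eqref{eq:beta} both orders in \eqref{eq:real} vanish for the edges of the forest. Hence they vanish for all linked pairs in $J_0$.

\emph{Step 4: Comparison of orders.}
By Cramer's rule,
\[
p(z)=\sum_{\gamma\in J_0}\lambda_\gamma\,p(\gamma z),\qquad r(z)=\sum_{\gamma\in J_0}\rho_\gamma\,r(\gamma z),\qquad
\lambda_\gamma=\pm\frac{P_{J_\gamma}}{P_{J_0}},\quad\rho_\gamma=\pm\frac{R_{J_\gamma}}{R_{J_0}},
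\]
with equal signs and $J_\gamma=(J_0\setminus\{\gamma\})\cup\{\one\}$. Let $\Gamma_0$ be the set of $\gamma\in J_0$ for which $J_\gamma$ is a basis. It is not empty, because $p\ne0$. Its elements are linked to $\one$ and to each other. Let $\ord$ stand for $\ord_\varphi$ or $\ord_{\varphi^*}$. By Step~3 the number $e=\ord\beta_{\one,\gamma}$ is the same for all $\gamma\in\Gamma_0$, and by \eqref{eq:real} it is the same for both choices of $\ord$. Now \eqref{eq:beta} gives
\[
\ord a^*+\ord\rho_\gamma-\ord\lambda_\gamma=e,\qquad\gamma\in\Gamma_0.
\]
The submatrices of $\widehat P$ and $\widehat R$ with rows $J_0$, as well as their inverses, have entries of nonnegative order. Therefore $\min_\gamma\ord\lambda_\gamma=\ord p$ and $\min_\gamma\ord\rho_\gamma=\ord r$. We conclude that $\ord a^*+\ord r-\ord p=e$ for both choices of $\ord$. Subtracting the two equations gives \eqref{eq:orders}.

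If $p(\one)\ne0$ and $r(\one)\ne0$, the right-hand side of \eqref{eq:orders} is zero, and $a$ is symmetrizable by Proposition~\ref{prop:scalar}.
\end{proof}

Equation \eqref{eq:orders} describes what else can happen. If $\varphi$ occurs in $a$ more often than $\varphi^*$, then $\varphi$ divides every column of $R$ or $\varphi^*$ divides every column of $P$. With respect to this factor, the method uses the normal equations.

\begin{example}
Let $a$ be given by \eqref{eq:cd}. Coarsen by a factor of two, with arbitrary $3^d$-point transfer stencils on each level. After $k$ steps the products of the transfer operators have $\ell=2^k$, $\nu=1$ and $m-1=2(\ell-1)$, and $w=1$. So \eqref{eq:explicit} becomes $\ell^d>4\ell-2$. This holds for $k=1$ if $d=3$, and for $k=2$ if $d=2$. Together with Lemma~\ref{lem:composite} below, this shows that the obstruction already affects two-grid and three-grid methods.
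\end{example}

The next example uses the product formula of total reduction \cite{ST} to show that the bounds have the right order.

\begin{example}\label{ex:sharp}
Let $a$ be any admissible scalar stencil of radius at most $w\ge1$. Let $A=\calT(a)$, $B=I$, $\nu=1$ and
\[
p=\prod_{i=1}^d(1+z_i+\dots+z_i^{\ell-1}),\qquad r=p\prod_{\gamma\in\Gamma\setminus\{\one\}}a^*(\gamma z).
\]
The product $\prod_{\gamma\in\Gamma}a^*(\gamma z)$ is a Laurent polynomial in $z_1^\ell,\dots,z_d^\ell$ without zeros on $\calZ_N$. Hence $A^HR=PS$ with $S$ nonsingular, and the pair is compatible. Moreover $p(\one)\ne0$, $r(\one)\neq0$, and \eqref{eq:adjoint} holds. Away from the boundary both operators are $(m,\omega)$-local and consistent with
\[
m=2\ell+2w\ell^d,\qquad\omega=\lceil 2m/\ell+1\rceil^d=O(m^{d-1}).
\]
So \eqref{eq:short} is optimal up to the constant for $d=2$. For $\nu=1$, the order $m\sim\ell^d$ in \eqref{eq:explicit} is optimal in every dimension.
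\end{example}

\section{Characterization for V-cycle multigrid}\label{sec:V}

We consider the hierarchies for which McCormick's bound is proved in \cite[Section~4]{NR2}. Let $A_0=A$ and $B_0=B$. A \emph{compatible hierarchy} consists of full rank matrices $P_k,R_k\in\C^{n_k\times n_{k+1}}$ with
\[
\calR(B_kP_k)=\calR(A_k^HR_k),\qquad A_{k+1}=R_k^HA_kP_k,\qquad B_{k+1}=P_k^HB_kP_k.
\]
The columns of $\bP_k=P_0\cdots P_{k-1}$ and $\bR_k=R_0\cdots R_{k-1}$ are the basis vectors of level $k$, seen on the finest grid. Suppose that the points of level $k$ are quasi-uniform with spacing of order $2^k$, and that $P_k$ and $R_k$ connect only points at distance $O(2^k)$. Then $\bP_k$ and $\bR_k$ are $(m_k,\omega)$-local, with $m_k$ of order $2^k$ and $\omega$ independent of $k$. We take this bounded overlap as the meaning of a local hierarchy.

\begin{lemma}\label{lem:composite}
In a compatible hierarchy $\calR(B\bP_k)=\calR(A^H\bR_k)$ holds on every level $k\geq1$.
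\end{lemma}

\begin{proof}
For $k=1$ this is the definition. Let $B\bP_k=A^H\bR_kS$ with $S$ nonsingular. Multiplication by $\bP_k^H$ gives $B_k=A_k^HS$. So $A_k$ is nonsingular, and $B\bP_{k+1}=A^H\bR_kA_k^{-H}B_kP_k$. This matrix has the same range as $A^H\bR_kR_k=A^H\bR_{k+1}$.
\end{proof}

This leads to the announced characterization.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $a$ be an admissible $s\times s$ stencil. The following statements are equivalent:
\begin{enumerate}[(1)]
\item $a$ is symmetrizable.
\item There are stencils $f,g$, an overlap $\omega$ and integers $m_k\to\infty$ with the following property. For every depth $k_0$ and every cube $\Omega$ there are a matrix $A$ with the stencil $a$ on $\Omega$, an HPD matrix $B$ of type $(f,g)$ on $\Omega$, and a compatible hierarchy such that $\bP_k$ and $\bR_k$ are $(m_k,\omega)$-local and consistent on $\Omega$ for $k=1,\dots,k_0$.
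\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2), and let $c,C$ be the constants of Theorem~\ref{thm:irregular}. Choose $k_0$ with $\omega^{2d-3}\le cm_{k_0}$ and a cube $\Omega$ of side at least $C\omega^2m_{k_0}$. By Lemma~\ref{lem:composite}, that theorem applies to $\bP_{k_0}$ and $\bR_{k_0}$ and gives (1).

Assume (1), with a symmetrizer $y$ of radius at most $w$. Place $\Omega$ far from the boundary of an antiperiodic grid whose size is a multiple of $2^{k_0}$. Put $A=\calT(a)$, $Y=\calT(y)$ and $B=A^HY$. Then $B$ is HPD and of type $(I,y)$. Let each $P_k$ be piecewise constant interpolation on blocks of $2^d$ points, separately for each component. Set $R_0=YP_0$, and $R_k=P_k$ for $k\ge1$. Then $BP_0=A^HR_0$, and $A_k=B_k$ for $k\ge1$. So the hierarchy is compatible.

The columns of $\bP_k$ and $\bR_k=Y\bP_k$ that meet $\Omega$ are supported in the $w$-neighborhoods of blocks of side $2^k$. For each block the sums of the $s$ columns form the nonsingular matrices $2^{kd}I$ and $2^{kd}y(\one)$, respectively. A cube of side $m_k=2^{k+1}+2w$ contains at least one of these neighborhoods and meets at most $(2w+5)^d$ of them. Thus (2) holds with $\omega=s(2w+5)^d$.
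\end{proof}

Piecewise constant interpolation was chosen only for brevity. The choice $R_0=YP_0$ and $R_k=P_k$ for $k\ge1$ is compatible for any interpolation operators, and it gives the classical Galerkin hierarchy of the HPD matrix $Y^HA$. For the model problems we obtain the opposite conclusion from Example~\ref{ex:pde}, Theorem~\ref{thm:irregular} and Lemma~\ref{lem:composite}.

\begin{corollary}
Let $a$ be one of the convection-diffusion, heat or Stokes stencils of Example~\ref{ex:pde}. Let $A$ have this stencil and let $B$ be of type $(f,g)$ on a cube $\Omega$. Suppose that on some level of a compatible hierarchy $\bP_k$ and $\bR_k$ are $(m_k,\omega_k)$-local and consistent on $\Omega$. If $\Omega$ has side at least $C\omega_k^2m_k$, then
\[
\omega_k>(c\,m_k)^{1/(2d-3)},
\]
where $c,C>0$ depend only on $f$ and $g$.
\end{corollary}

\begin{remark}
The hypotheses cannot simply be dropped. For $d=1$, the operators of Example~\ref{ex:sharp} have bounded overlap for every admissible scalar stencil. Without consistency, the normal equations provide local compatible hierarchies. Finally, consider \eqref{eq:cd} with all $\varepsilon_i>0$ and Dirichlet boundary conditions, and let $Y$ be diagonal with entries $\prod_i(\varepsilon_i/(\varepsilon_i+\beta_i))^{x_i}$. Then $B=YA$ is HPD, and $R=YP$ is compatible with $P$. This $B$ has weights that vary exponentially across the grid. Such norms are excluded by Definition~\ref{def:type}, and in Theorem~\ref{thm:periodic} by the boundary conditions.
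\end{remark}

\section{Conclusion}

We characterized the admissible constant stencils in two or more dimensions that have local, consistent and compatible multigrid hierarchies for a norm with a rational symbol. They are the stencils that a boundedly invertible stencil makes Hermitian positive semidefinite, and for them the classical HPD construction already applies. For all other admissible stencils, a deep V-cycle in such a norm must have growing overlap, or give up consistency as the normal equations do, or use oblique coarse-grid corrections. This says nothing against the convergence of methods of the last kind.

Three points remain open. For $d\ge3$ and irregular coarse grids there is a gap between the lower bound $m^{1/(2d-3)}$ for the overlap and the value $m^{d-1}$ of Example~\ref{ex:sharp}. Norms without a rational symbol, such as $\sqrt{A^HA}$, are covered only for scalar stencils and periodic transfer operators. Finally, the number $\varepsilon$ in Corollary~\ref{cor:robust} comes from a compactness argument, and we have no bound for it in terms of $m$.

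\end{document}
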